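# Output Impedance Diffusion into Heterogeneous Power Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lines of a distribution grid rarely share one inductance-to-resistance ratio, and its inverters rarely share one output impedance. The network inductivity ratio of Monshizadeh et al. has so far been determined for lines with a common ratio and for outputs that are identical or purely inductive. In this paper, we treat arbitrary connected RL networks. For nonzero output impedances, we bound the ratio from above by a threshold read off from one eigenvalue of a signed nodal matrix. The bound is exact for all radial and all homogeneous networks and, on every graph, for almost all line inductances. When the network ratio lies between the ratios of the lines and those of the outputs, it solves a scalar equation in an algebraic connectivity. For any target above the line ratios, we characterize the least total output inductance that reaches it, in closed form for radial networks and for meshed networks with a centroid. Finally, we relate the measure to the smallest reactive-to-active power ratio of the Kron-reduced network.

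## I. Introduction

Droop control works best in a grid that looks inductive from the inverter terminals. Distribution lines are often too resistive for this, so inductance is added at the inverter outputs. A designer then needs to know how inductive the grid has become, and where additional inductance is most useful.

Monshizadeh, Monshizadeh, De Persis, and van der Schaft [1] introduced the *network inductivity ratio* $\Psi_{\rm NIR}$ for this purpose. Their main theorem concerns lines with common resistance $r$ and inductance $\ell$ per unit length, and identical outputs with $r_o/\ell_o<r/\ell$. It states that
$$\Psi_{\rm NIR}=\frac{\ell_o\lambda_2+\ell}{r_o\lambda_2+r},\tag{1}$$
where $\lambda_2$ is the algebraic connectivity of the graph weighted by inverse lengths. They also treat unequal, purely inductive outputs [1, Thm. 3]. Heterogeneous lines and the analytical maximization of the ratio are left open there.

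Homogeneity is also assumed in classical time-domain Kron reduction [2] and in recent stability analysis [3]. Heterogeneous lines are covered by the exact model reduction of [4] and the sufficient stability conditions of [5], but these works do not evaluate $\Psi_{\rm NIR}$. We know of no result on this measure beyond [1].

In this paper, we extend (1) to unequal lines and unequal nonzero outputs. The difficulty is that a meshed heterogeneous network has more observable modes than independent injections, so one must determine which mode sets the measure. We show that it is the $(n-1)$th slowest, where $n$ is the number of nodes, under either of two explicit conditions (Theorem 1) and for almost all line inductances (Theorem 2). Exceptions exist (Example 1). For targets above the line ratios, we then obtain an algebraic connectivity test (Theorem 3) and characterize the optimal allocation of inductance (Theorem 4).

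Several tools are borrowed. Counting modes through a nodal matrix is the idea of Wittrick and Williams [6]. Lemma 2 is a version of the von Neumann–Wigner non-crossing rule [7]; the role of disconnected supports in such arguments also appears in [8]. The vector embeddings in Theorem 4 follow the approach used to optimize *edge* weights in [9], [10].

The paper is organized as follows. Section II defines the measures for heterogeneous networks. Section III computes them and optimizes the inductivity ratio. Section IV gives a phasor interpretation, and Section V concludes.

## II. Measure Definition

Consider a simple connected graph with $n\ge2$ inverter nodes, $m$ lines, and incidence matrix $B$. Line $e$ has resistance $r_e>0$, inductance $\ell_e>0$, and *ratio* $\rho_e=\ell_e/r_e$. The smallest and largest ratios are $\underline\rho$ and $\bar\rho$. Node $i$ has output resistance $r_{oi}\ge0$ and output inductance $\ell_{oi}\ge0$. Put
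$$R_{\mathcal E}=\operatorname{diag}(r_e),\quad L_{\mathcal E}=\operatorname{diag}(\ell_e),\quad D_r=\operatorname{diag}(r_{oi}),\quad D_\ell=\operatorname{diag}(\ell_{oi}).$$
By Kirchhoff's laws, the line currents $f$, injections $I$, and source voltages $V_o$ satisfy
$$Rf+L\dot f=B^\top V_o,\qquad I=Bf,\tag{2}$$
where $R=R_{\mathcal E}+B^\top D_rB$ and $L=L_{\mathcal E}+B^\top D_\ell B$ are positive definite.

Each $I_0\in\operatorname{im}B=\mathbf 1^\perp$ is carried by exactly one constant steady state, namely $f(0)=R^{-1}B^\top(BR^{-1}B^\top)^+I_0$, where $^+$ denotes the pseudoinverse. Let $I(t,I_0)$ be the injection obtained by starting in this state and setting $V_o=0$.

**Definition 1** (after [1]). The reciprocal of $\Psi_{\rm NIR}$ is the infimum of the $\sigma>0$ for which some $\mu>0$ satisfies
$$\|I(t,I_0)\|\ge\mu\exp(-\sigma t)\|I_0\|\qquad\text{for all }t\ge0,\ I_0\in\operatorname{im}B.$$
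The network resistivity ratio $\Psi_{\rm NRR}$ is the supremum of the $\sigma>0$ for which the reverse inequality holds with some $\mu$. □

For homogeneous lines, $I$ obeys a closed differential equation, and these are exactly the definitions of [1].

A *mode* is a vector $f\ne0$ with $Lf=TRf$, and $T>0$ is its time constant. Call it *silent* if $Bf=0$. In that case $(\ell_e-Tr_e)f_e=0$ for all $e$. Hence the silent modes are precisely the nonzero circulations supported on lines of one common ratio. Let $\mathcal H$ be their span, and let $B_\rho$ consist of the columns of $B$ with $\rho_e=\rho$.

Choose an $R$-orthonormal basis of modes that contains a basis of $\mathcal H$, and discard the latter. The remaining modes $f_1,\dots,f_{m'}$, where $m'=\sum_\rho\operatorname{rank}B_\rho$, are ordered so that $T_1\ge\dots\ge T_{m'}$. Their injections $b_k=Bf_k$ are nonzero and span $\operatorname{im}B$.

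**Lemma 1.** *Let $k_0$ be the least index such that $b_1,\dots,b_{k_0}$ span $\operatorname{im}B$. Then $\Psi_{\rm NIR}=T_{k_0}\le T_{n-1}$ and $\Psi_{\rm NRR}=1/T_1$. Moreover, $k_0=n-1$ if every cycle consists of lines with a common ratio, or if $T_{n-1}>\rho_e$ for every line $e$ on a cycle.*

*Proof.* Modal expansion gives
$$I(t,I_0)=G(t)y,\qquad G(t)=\sum_k\exp(-t/T_k)\,b_kb_k^\top,\qquad y=G(0)^+I_0.$$
The map $I_0\mapsto y$ is invertible on $\operatorname{im}B$. On this space, $\sum_{k\le k_0}b_kb_k^\top$ is positive definite, so $y^\top G(t)y\ge\gamma\exp(-t/T_{k_0})\|y\|^2$ for some $\gamma>0$. Thus $\Psi_{\rm NIR}\ge T_{k_0}$.

Conversely, take a nonzero $y\in\operatorname{im}B$ orthogonal to $b_1,\dots,b_{k_0-1}$. Then $G(t)y=O(\exp(-t/T_{k_0}))$, which gives equality. The formula for $\Psi_{\rm NRR}$ follows from $\|G(t)\|=O(\exp(-t/T_1))$ and $b_1^\top G(t)b_1\ge\exp(-t/T_1)\|b_1\|^4$.

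Under the first condition, $\mathcal H=\ker B$, so $m'=n-1$. Under the second, let $z\in\operatorname{span}(f_1,\dots,f_{n-1})$ satisfy $Bz=0$. Then
$$0\le z^\top(L-T_{n-1}R)z=\sum_e r_e(\rho_e-T_{n-1})z_e^2.$$
A circulation vanishes on lines that lie on no cycle, so $z=0$. Hence $b_1,\dots,b_{n-1}$ are independent. ∎

**Remark 1.** No other linear rule for choosing $f(0)$ with $Bf(0)=I_0$ yields a larger inductivity ratio. Indeed, the last vector $y$ above satisfies $y^\top B\exp(-L^{-1}Rt)=O(\exp(-t/T_{k_0}))$, which bounds the smallest singular value of $I_0\mapsto I(t)$ for every such rule.

One could instead measure all line currents, as suggested in [1, Remark 2]. On trees this gives the same value. On a meshed homogeneous network with inductive outputs, however, it gives $\ell/r$ regardless of the outputs, and so it does not extend (1). □

## III. Calculating the Network Inductivity/Resistivity Ratios

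For a trial value $\psi>0$, define
$$W(\psi)=\psi R_{\mathcal E}-L_{\mathcal E},\qquad D(\psi)=D_\ell-\psi D_r,\qquad \mathcal L(\psi)=BW(\psi)^{-1}B^\top,$$
the last whenever the inverse exists. Thus $\mathcal L(\psi)$ is the Laplacian with the possibly negative weights $1/(\psi r_e-\ell_e)$, and
$$L-\psi R=B^\top D(\psi)B-W(\psi).\tag{3}$$
For an $n\times n$ matrix with real spectrum, $\lambda_k$ denotes the $k$th smallest eigenvalue. We set $\lambda_k=-\infty$ for $k\le0$ and $\lambda_k=+\infty$ for $k>n$.

### A. Arbitrary Lines and Output Impedances

In this subsection every output impedance is nonzero, that is, $(r_{oi},\ell_{oi})\ne(0,0)$. Call $\psi$ *regular* if $W(\psi)$ and $D(\psi)$ are invertible. This excludes finitely many values. For regular $\psi$, put
$$N(\psi)=\mathcal L(\psi)-D(\psi)^{-1},\qquad 
\kappa(\psi)=2+\sum_{\rho>\psi}\operatorname{rank}B_\rho-\#\{i:\ell_{oi}<\psi r_{oi}\}.$$

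**Theorem 1.** *Consider the network (2) with nonzero output impedances, and let*
$$\psi_*=\sup\{\psi\text{ regular}:\ \lambda_{\kappa(\psi)}(N(\psi))\ge0\}.\tag{4}$$
*Then $\Psi_{\rm NIR}\le\psi_*=T_{n-1}$. The equality $\Psi_{\rm NIR}=\psi_*$ holds in each of the following cases:*

*(a) every cycle consists of lines with a common ratio, as in any radial or homogeneous network;*

*(b) $\psi_*>\rho_e$ for every line $e$ on a cycle.*

*Whether or not (a) or (b) holds, $1/\Psi_{\rm NRR}$ is given by (4) with $\kappa(\psi)+n-2$ in place of $\kappa(\psi)$.*

*Proof.* Fix a regular $\psi$, and let $\nu_+$ and $\nu_-$ count positive and negative eigenvalues. The two Schur complements of
$$\begin{bmatrix}-W&B^\top\\ B&-D^{-1}\end{bmatrix}$$
are $L-\psi R$ and $N$. Inertia is additive over Schur complements [11], so
$$\nu_+(D)+\nu_-(L-\psi R)=\nu_+(W)+\nu_-(N).$$
The number of time constants that are at least $\psi$, silent ones included, is therefore
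$$m-\nu_-(L-\psi R)=\nu_-(W)+n-\nu_-(D)-\nu_-(N).$$
Here $\nu_-(W)$ counts the lines with $\rho_e>\psi$. Subtracting the $\sum_{\rho>\psi}\dim\ker B_\rho$ silent modes leaves
$$\#\{k:T_k\ge\psi\}=n-2+\kappa(\psi)-\nu_-(N).$$
Consequently, $T_{n-1}\ge\psi$ if and only if $\nu_-(N)<\kappa(\psi)$, that is, $\lambda_{\kappa(\psi)}(N)\ge0$. Likewise, $T_1\ge\psi$ if and only if $\lambda_{\kappa(\psi)+n-2}(N)\ge0$. Regular values are dense, so the two suprema are $T_{n-1}$ and $T_1$. Lemma 1 completes the proof. ∎

The test in (4) succeeds at a regular $\psi$ exactly when $\psi\le\psi_*$. Hence $\psi_*$ can be found by bisection on matrices of order $n$, however many lines there are. Equality can fail, as the next example shows.

**Example 1.** Take a triangle on nodes $1,2,3$ and a pendant line $34$. Let all $r_e=1$, and let
$$\ell_{12}=3,\quad \ell_{13}=\ell_{23}=2,\quad \ell_{34}=1,\quad r_{oi}=0,\quad \ell_{oi}=1/4.$$
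There are no silent modes. Testing with flows on the triangle gives $T_3\ge2$, and testing with line $34$ gives $T_4\le3/2$.

The flows that change sign when nodes $1$ and $2$ are exchanged form an invariant subspace of $R^{-1}L$. This subspace is supported on the triangle, so it lies in $\operatorname{span}(f_1,f_2,f_3)$. It also contains the circulation around the triangle. Thus $b_1,b_2,b_3$ are dependent, and $\Psi_{\rm NIR}=T_4<\psi_*$. □

We now show that such failures are exceptional. We use the following facts on semialgebraic sets [12, Chs. 2 and 9]. Such a set is a finite union of smooth semialgebraic manifolds. Its dimension does not increase under semialgebraic maps. If all fibers of a semialgebraic set over $\mathbb R$ have dimension at most $d$, then the set has dimension at most $d+1$.

**Lemma 2.** *Let $C$ be a real symmetric $m\times m$ matrix, and let $F\subseteq\{1,\dots,m\}$. Extend vectors $x\in\mathbb R^F$ by zeros. Let $Z$ be the set of $x$ for which $\ker(C+\operatorname{diag}x)$ contains two vectors with linearly independent restrictions to $F$. Then $\dim Z\le|F|-2$. If $|F|=m$ and $C$ is irreducible, then $\dim Z\le m-3$.*

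*Proof.* Let $Z_0\subseteq Z$ consist of the points where the kernel contains two nonzero vectors with disjoint supports. Split $Z_0$ and $Z\setminus Z_0$ into finitely many smooth manifolds on which the rank is constant.

Take a curve in one of these manifolds, with tangent $\xi$ at $x$. By constancy of rank, any kernel vector $u$ at $x$ extends smoothly to kernel vectors along the curve. Differentiating $(C+\operatorname{diag}x)u=0$ and multiplying by a kernel vector $v$ gives
$$\sum_{e\in F}\xi_eu_ev_e=0.$$
Choose kernel vectors $u,v$ and indices $a,b\in F$ with $(u_a,u_b)=(1,0)$ and $(v_a,v_b)=(0,1)$. The entrywise products $u\circ u$ and $v\circ v$ then give two independent constraints on $\xi$. This proves the first claim.

Now let $|F|=m$. Outside $Z_0$, the vector $u\circ v$ is nonzero and vanishes at $a$ and $b$. It therefore gives a third independent constraint.

It remains to bound $Z_0$. Fix disjoint nonempty supports $U,U'$, and let $u$ be a kernel vector with support $U$. By irreducibility, some row $g\notin U$ imposes a nontrivial equation $\sum_{e\in U}C_{ge}u_e=0$. Up to scale, $u$ thus ranges over a set of dimension at most $|U|-2$, and it determines $x_e=-(Cu)_e/u_e$ for $e\in U$. The same holds for $U'$. There are finitely many pairs of supports, so $\dim Z_0\le m-4$. ∎

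**Theorem 2.** *Fix the graph and nonzero output impedances. Then $\Psi_{\rm NIR}=\psi_*$ in each of the following cases, where "almost all" refers to Lebesgue measure:*

*(c) for any fixed line resistances and almost all line inductances;*

*(d) for any fixed line ratios with $\ell_{oi}>\bar\rho\, r_{oi}$ for all $i$, and almost all line resistances (equivalently, almost all line lengths).*

*Proof.* Let $x\in(0,\infty)^m$ be the vector of free parameters. Put $\mathcal H_0=\{0\}$ in case (c) and $\mathcal H_0=\mathcal H$ in case (d). This space does not depend on $x$.

Both $R^{-1}L$ and $B$ descend to $\mathbb R^m/\mathcal H_0$. Denote the induced maps, in a fixed basis, by $A(x)$ and $\bar B$. If the quotient has dimension $n-1$, then $m'=n-1$ and Lemma 1 applies. Otherwise, let $X$ be the set of $x$ at which the $(n-1)$th and $n$th largest eigenvalues of $A(x)$ coincide.

*Step 1: $\dim X\le m-2$.* Let $X_\psi$ be the set of $x$ for which $\psi$ is a multiple eigenvalue of $A(x)$. For such $x$, the matrix (3) has two kernel vectors that are independent modulo $\mathcal H_0$.

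The $e$th diagonal entry of $W(\psi)$ is a nonconstant affine function of $x_e$ alone, except in case (d) with $\psi=\rho_e$. The entry of $B^\top D(\psi)B$ for two lines meeting at node $i$ is $\pm(\ell_{oi}-\psi r_{oi})$. Since the graph is connected, this matrix is irreducible for all but finitely many $\psi$. Lemma 2 gives $\dim X_\psi\le m-3$ for all but finitely many $\psi$.

For the remaining values, we claim that $\dim X_\psi\le m-2$. This follows directly from Lemma 2 unless we are in case (d) and $\psi$ is a line ratio. In that case take $F=\{e:\rho_e\ne\psi\}$. A kernel vector $f$ that vanishes on $F$ satisfies $(Bf)^\top D(\psi)Bf=0$. Since $D(\psi)\succ0$, it belongs to $\mathcal H$. Kernel vectors independent modulo $\mathcal H$ therefore have independent restrictions to $F$, and Lemma 2 applies again.

The set $\{(\psi,x):x\in X_\psi\}$ thus has dimension at most $m-2$. Its projection contains $X$.

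*Step 2: analyticity.* The set $\Omega=(0,\infty)^m\setminus X$ is open and has full measure. It is also connected. Indeed, for $x,x'\in\Omega$, the straight lines through $x$ or $x'$ that meet $X$ fill a set of dimension at most $m-1$. Any other point of the orthant is joined to both $x$ and $x'$ by segments in $\Omega$.

On $\Omega$, the spectral projector $P(x)$ for the $n-1$ largest eigenvalues of $A(x)$ is real analytic. So is
$$\Phi(x)=\det\big(\bar BP(x)P(x)^\top\bar B^\top+\mathbf 1\mathbf 1^\top\big).$$
We have $\Phi(x)\ne0$ exactly when $\bar B$ is injective on $\operatorname{im}P(x)$.

*Step 3: $\Phi$ is not identically zero.* In case (c), choose a spanning tree with diagonal indicator matrix $E$. Set $\ell_e=s$ on the tree and $\ell_e=1$ elsewhere. Then $A/s\to R^{-1}E$ as $s\to\infty$. The limit has $n-1$ positive eigenvalues, with invariant subspace $\operatorname{im}(R^{-1}E)$, and its other eigenvalues are zero.

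If $z$ lies in this subspace and $Bz=0$, then $R_{\mathcal E}z=Rz$ is supported on the tree. Thus $z$ is a circulation on a tree, and $z=0$. By continuity of the projector, $x\in\Omega$ and $\Phi(x)\neq0$ for large $s$.

In case (d), choose $\psi>\bar\rho$ with $D(\psi)\succ0$. For small $r_e$, the matrix (3) is positive definite on $\operatorname{im}B^\top$ and negative definite on $\ker B$. Exactly $n-1$ time constants then exceed $\psi$. The form (3) is positive on the span of their modes, so this span meets $\ker B$ trivially. Again $x\in\Omega$ and $\Phi(x)\ne0$.

A nonzero analytic function on a connected open set vanishes only on a null set. In case (c), also discard the hyperplanes on which two ratios coincide, so that $\mathcal H=\mathcal H_0$. At all remaining points, $b_1,\dots,b_{n-1}$ are independent, and Lemma 1 gives $\Psi_{\rm NIR}=T_{n-1}=\psi_*$. ∎

**Remark 2.** For homogeneous lines with length-weighted Laplacian $\mathcal L$ and unequal outputs, [1, Remark 4] proposes a formula in terms of the spectra of $\mathcal LD_\ell$ and $\mathcal LD_r$. These spectra do not determine the ratio.

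Take the three-node path with $r_e=\ell_e=1$ and $D_\ell=\operatorname{diag}(2,1,1)$. The choice $D_r=D_\ell$ gives $\Psi_{\rm NIR}=1$. Its mirror image $D_r=\operatorname{diag}(1,1,2)$ has the same spectra. However, it gives $\det(L-TR)=11T^2-23T+11$, and hence $\Psi_{\rm NIR}=(23-3\sqrt5)/22\approx0.74$. Theorem 1(a) supplies the correct formula. □

### B. Inductivity Beyond the Line Ratios

Output inductors are normally meant to raise the ratio above that of every line. In this range $\mathcal L(\psi)$ is an ordinary Laplacian, and no exceptional networks occur. From now on, zero output impedances are allowed.

**Theorem 3.** *For $\psi>\bar\rho$, we have $\Psi_{\rm NIR}\ge\psi$ if and only if*
$$I^\top D(\psi)I\ \ge\ I^\top\mathcal L(\psi)^+I\qquad\text{for all }I\in\operatorname{im}B.\tag{5}$$
*Suppose further that $\ell_{oi}>\bar\rho\,r_{oi}$ for all $i$, and let $J=(\bar\rho,\ \min_i\ell_{oi}/r_{oi})$, with $\ell_{oi}/0=\infty$. Then the equation*
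$$\lambda_2\big(D(\psi)\mathcal L(\psi)\big)=1\tag{6}$$
*has a solution in $J$ if and only if $\Psi_{\rm NIR}\in J$. In that case, its unique solution in $J$ is $\Psi_{\rm NIR}$.*

*Proof.* Here $W=W(\psi)\succ0$. Every flow is uniquely of the form
$$f=W^{-1}B^\top\mathcal L(\psi)^+I+z,\qquad I\in\operatorname{im}B,\quad z\in\ker B.$$
The two terms are $W$-orthogonal, and $Bf=I$. Hence
$$f^\top(L-\psi R)f=I^\top\big(D(\psi)-\mathcal L(\psi)^+\big)I-z^\top Wz.\tag{7}$$
It follows that $L-\psi R$ has $n-1$ nonnegative eigenvalues exactly when (5) holds. Silent modes have time constants at most $\bar\rho$, so (5) is equivalent to $T_{n-1}\ge\psi$. By Lemma 1, this is equivalent to $\Psi_{\rm NIR}\ge\psi$.

For $\psi\in J$, we have $D(\psi)\succ0$. Substitute $I=\mathcal L(\psi)^{1/2}y$ with $y\perp\mathbf 1$. Then (5) becomes $h(\psi)\ge1$, where
$$h(\psi)=\lambda_2\big(\mathcal L(\psi)^{1/2}D(\psi)\mathcal L(\psi)^{1/2}\big)=\lambda_2\big(D(\psi)\mathcal L(\psi)\big).$$
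As $\psi$ increases, $D(\psi)$ does not increase and every weight of $\mathcal L(\psi)$ strictly decreases. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Thus $h$ is continuous and strictly decreasing on $J$. Since $h(\psi)\ge1$ exactly when $\psi\le\Psi_{\rm NIR}$, the remaining claims follow. ∎

For homogeneous lines, $\mathcal L(\psi)=\mathcal L/(\psi r-\ell)$. With identical outputs, (6) reads $(\ell_o-\psi r_o)\lambda_2=\psi r-\ell$, which is (1). With unequal, purely inductive outputs, it gives [1, Thm. 3].

Condition (5) also extends the connectivity principle of [1]. If $\Psi_{\rm NIR}>\bar\rho$, the measure cannot decrease when a line is shortened or a line of ratio below $\Psi_{\rm NIR}$ is added. Either operation increases $\mathcal L(\psi)$ at $\psi=\Psi_{\rm NIR}$.

**Corollary 1.** *Let the outputs be identical, put $\lambda=\lambda_2(BR_{\mathcal E}^{-1}B^\top)$, and assume $(\ell_o-\bar\rho r_o)\lambda>\bar\rho-\underline\rho$. Then*
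$$\frac{\ell_o\lambda+\underline\rho}{r_o\lambda+1}\le\Psi_{\rm NIR}\le\frac{\ell_o\lambda+\bar\rho}{r_o\lambda+1}.$$

*Proof.* The assumption places both bounds in $J$. Comparison of edge weights gives
$$\frac{(\ell_o-\psi r_o)\lambda}{\psi-\underline\rho}\le h(\psi)\le\frac{(\ell_o-\psi r_o)\lambda}{\psi-\bar\rho}.$$
Thus $h\ge1$ at the lower bound and $h\le1$ at the upper bound. ∎

*Case Study: Constant Current Loads.* Suppose that only a set $S$ of at least two nodes carries inverters, while the other nodes draw constant currents. The transient flows then lie in
$$\mathcal F=\{f:(Bf)_i=0\text{ for }i\notin S\}.$$
They are governed by the restrictions of the forms $L$ and $R$ to $\mathcal F$ [4, Thm. 1].

The parts of Lemma 1 used in Theorem 3, and the identity (7), hold with $\mathcal F$, $B\mathcal F$, and $|S|$ in place of $\mathbb R^m$, $\operatorname{im}B$, and $n$. Silent modes still have time constants at most $\bar\rho$, by their Rayleigh quotients. Kron reduction onto $S$ preserves $I^\top\mathcal L(\psi)^+I$ for balanced injections supported on $S$ [13]. Hence Theorem 3 holds with the Kron reduction of $\mathcal L(\psi)$ and the restriction of $D(\psi)$ to $S$. □

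### C. Optimal Output Inductances

Return to the case of an inverter at every node, and fix the lines and the output resistances. Let $c(\psi)$ be the least value of $\sum_i\ell_{oi}$, over $\ell_{oi}\ge0$, for which $\Psi_{\rm NIR}\ge\psi$.

Call a node a *centroid* if its deletion leaves no component with more than $n/2$ nodes. Every tree has one. So does a substation joining several meshed feeders, none of which holds more than half of the nodes. Let $\delta_v$ denote the $v$th coordinate vector.

**Theorem 4.** *Let $\psi>\bar\rho$. Then*
$$c(\psi)=\psi\sum_ir_{oi}+\max\Big\{\sum_{i,k}\mathcal L(\psi)^+_{ik}\,u_i^\top u_k:\ u_i\in\mathbb R^n,\ \|u_i\|=1,\ \sum_iu_i=0\Big\}.\tag{8}$$
*For a node $v$, let $p$ solve $\mathcal L(\psi)p=\mathbf 1-n\delta_v$ with $p_v=0$. The allocation*
$$\ell_{oi}=\psi r_{oi}+p_i\tag{9}$$
*is nonnegative and achieves $\Psi_{\rm NIR}\ge\psi$. It has the least possible total if and only if $v$ is a centroid. In that case,*
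$$c(\psi)=\psi\sum_ir_{oi}+n^2\mathcal L(\psi)^+_{vv}.$$

*Proof.* Write $d_i=\ell_{oi}-\psi r_{oi}$. Call $d\in\mathbb R^n$ *admissible* if $\operatorname{diag}(d)$ satisfies (5).

Let $H$ be the inverse of $\mathcal L(\psi)$ with row and column $v$ deleted, padded with zeros. It is block diagonal over the components left by deleting $v$. Each block is entrywise positive, being the inverse of an irreducible nonsingular M-matrix. We have $p=H\mathbf 1\ge0$, and $I^\top\mathcal L(\psi)^+I=I^\top HI$ on $\operatorname{im}B$. Therefore
$$\sum_ip_iI_i^2-I^\top\mathcal L(\psi)^+I=\frac12\sum_{i,k}H_{ik}(I_i-I_k)^2\ge0,\tag{10}$$
so $p$ is admissible. Evaluating the two forms at $I=\mathbf 1-n\delta_v$ gives
$$\sum_ip_i=\mathbf 1^\top H\mathbf 1=n^2\mathcal L(\psi)^+_{vv}.$$

If an admissible $d$ has $d_v<0$, the same test vector gives
$$\sum_id_i\ge\sum_{i\ne v}d_i+(n-1)^2d_v\ge\sum_ip_i.$$
Since $v$ is arbitrary, the constraints $\ell_{oi}\ge0$ do not affect the minimum of $\sum_id_i$.

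This minimization is a semidefinite program on $\operatorname{im}B$. Its dual maximizes $\operatorname{tr}(\mathcal L(\psi)^+X)$ subject to $X\succeq0$, $X\mathbf 1=0$, and $X_{ii}=1$. Both programs are strictly feasible on $\operatorname{im}B$: take $d$ large, and take $X$ to be $n/(n-1)$ times the orthogonal projector onto $\operatorname{im}B$. Their optima are therefore attained and equal [14]. Writing $X$ as a Gram matrix proves (8).

Suppose that $v$ is a centroid, with component sizes $n_1,\dots,n_s$. None of the numbers $1,n_1,\dots,n_s$ exceeds half their sum. They are therefore the side lengths of a closed planar polygon, possibly degenerate. Assign the direction of the first side to $v$, and the direction of each other side to all nodes of its component.

The resulting unit vectors sum to zero. Their objective value in (8) is $\sum_{i,k}H_{ik}u_i^\top u_k=\mathbf 1^\top H\mathbf 1$. Hence (9) is optimal.

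Suppose instead that a component $K$ has $n_K>n/2$ nodes. Put $\zeta_i=-1$ on $K$ and $\zeta_i=1$ elsewhere. A vector $I\in\operatorname{im}B$ in the kernel of the form (10) has a constant value $\alpha$ on $K$. By the Cauchy–Schwarz inequality,
$$\sum_i\zeta_iI_i^2\ge\Big(\frac{n_K^2}{n-n_K}-n_K\Big)\alpha^2.$$
The right side is positive if $\alpha\ne0$. If $\alpha=0$, the left side equals $\|I\|^2$.

Thus $\operatorname{diag}(\zeta)$ is positive definite on the kernel of (10), and $p+\varepsilon\zeta$ is admissible for small $\varepsilon>0$. This vector is nonnegative because $p>0$ on $K$. Its sum is smaller than that of $p$, so (9) is not optimal. ∎

**Corollary 2.** *Let the network be radial. Let $n_e$ be the number of nodes on the smaller side of line $e$, and let $\mathcal P_i$ be the path from node $i$ to a fixed centroid. Given a budget $\sum_i\ell_{oi}=c$, put*
$$\hat\psi=\frac{c+\sum_en_e^2\ell_e}{\sum_ir_{oi}+\sum_en_e^2r_e}.$$
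*If $\hat\psi>\bar\rho$, the largest attainable inductivity ratio is $\hat\psi$. It is attained by*
$$\ell_{oi}=\hat\psi\,r_{oi}+\sum_{e\in\mathcal P_i}n_e(\hat\psi r_e-\ell_e).$$

*Proof.* Let $v$ be the centroid. The injection $\mathbf 1-n\delta_v$ sends a current $n_e$ through line $e$ toward $v$. Hence $p_i=\sum_{e\in\mathcal P_i}n_e(\psi r_e-\ell_e)$, and
$$c(\psi)=\psi\sum_ir_{oi}+\sum_en_e^2(\psi r_e-\ell_e).$$
This function is strictly increasing and equals $c$ at $\hat\psi$. ∎

These path sums have the form of Elmore delays in RC trees [15]. For homogeneous lines and $r_{oi}=0$, the corollary applies to every $c>0$.

**Example 2.** (a) The star of [1, Example 1] has legs of lengths $9$, $5$, and $7$, and a budget of $5$ mH. Corollary 2 assigns nothing to the center and $\frac5{21}(9,5,7)$ mH to the leaves. This proves the proportionality to distance that was observed numerically there.

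(b) Take a four-node path with $r_e=1$, line inductances $(1,2,3)$, $r_{oi}=0$, and $c=12$. The allocation $(3,0,4,5)$ attains the optimum $\Psi_{\rm NIR}=4$. The uniform allocation gives $8-\sqrt{19}\approx3.64$. □

## IV. The Network Inductivity Ratio in the Phasor Domain

In [1], the angle $\arctan(\omega\Psi_{\rm NIR})$ is compared numerically with the line angles of the Kron-reduced network. We compare it instead with the complex power absorbed by that network.

At frequency $\omega>0$, the reduced admittance is $Y=B(R+j\omega L)^{-1}B^\top$. For a nonconstant phasor vector $V_o$, write $P+jQ=(YV_o)^*V_o$, and put
$$\Theta(\omega)=\min_{V_o}\frac{Q}{\omega P}.$$
Thus $\arctan(\omega\Theta(\omega))$ is the smallest power-factor angle that the network presents to its sources.

**Theorem 5.** *Write $\Psi=\Psi_{\rm NIR}$. Then $\Theta(\omega)\le\Psi$ for all $\omega>0$. Equality holds at every frequency if every cycle consists of lines with a common ratio. For any network with $\Psi>\bar\rho$,*
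$$\Psi-\Theta(\omega)\le(\Psi-\underline\rho)\,\eta^2,\qquad 
\eta=\sqrt{1+\omega^2\Psi^2}\;\frac{\bar\rho-\underline\rho}{2\Psi-\bar\rho-\underline\rho}.$$

*Proof.* The line phasors are
$$f=\sum_k\frac{b_k^\top V_o}{1+j\omega T_k}\,f_k,$$
and $P=f^*Rf$, $Q=\omega f^*Lf$. Hence $Q/(\omega P)$ is the average of the $T_k$ with weights $|b_k^\top V_o|^2/(1+\omega^2T_k^2)$.

A nonzero $V_o\in\operatorname{im}B$ orthogonal to $b_1,\dots,b_{k_0-1}$ gives an average of at most $\Psi$. Under the cycle condition, $m'=k_0=n-1$, so every such average is at least $\Psi$.

Now let $\Psi>\bar\rho$, put $W=W(\Psi)$, and decompose $f$ as in (7). By (5),
$$Q/\omega-\Psi P\ge-z^*Wz.$$
We have $z^*Wz=z^*Wf$ by orthogonality. Since $Bz=0$, the circuit equation also gives $z^*(R_{\mathcal E}+j\omega L_{\mathcal E})f=0$.

Put $s_e=1/(\Psi-\rho_e)$. Then $R_{\mathcal E}+j\omega L_{\mathcal E}=W\operatorname{diag}(a_e)$, where
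$$a_e=(1+j\omega\Psi)s_e-j\omega.$$
Define $a_0$ by the same expression with $s_0=(\min_es_e+\max_es_e)/2$. Since $|a_0|\ge s_0$, we obtain $|1-a_e/a_0|\le\eta$. Applying the Cauchy–Schwarz inequality to
$$z^*Wz=z^*W\operatorname{diag}(1-a_e/a_0)f$$
gives $z^*Wz\le\eta^2f^*Wf\le\eta^2(\Psi-\underline\rho)P$. Dividing by $P$ proves the bound. ∎

## V. Conclusion

The inductivity formula (1) has been extended to heterogeneous lines and unequal nonzero outputs. The extension is exact for radial and homogeneous networks, whenever its value exceeds the line ratios, and for almost all line inductances on every graph. On the exceptional networks it is only an upper bound, and the exact value is the modal expression of Lemma 1.

For targets above the line ratios, the least total output inductance is characterized on every graph and is explicit when a centroid exists. Optimal allocation for lower targets, and a closed form for meshed networks without a centroid, are not settled here.

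## References

[1] P. Monshizadeh, N. Monshizadeh, C. De Persis, and A. van der Schaft, "Output impedance diffusion into lossy power lines," arXiv:1702.01488, 2017.

[2] S. Y. Caliskan and P. Tabuada, "Towards Kron reduction of generalized electrical networks," *Automatica*, vol. 50, pp. 2586–2590, 2014.

[3] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[4] M. K. Singh, S. Dhople, F. Dörfler, and G. B. Giannakis, "Time-domain generalization of Kron reduction," arXiv:2203.12084, 2022.

[5] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[6] W. H. Wittrick and F. W. Williams, "A general algorithm for computing natural frequencies of elastic structures," *Quart. J. Mech. Appl. Math.*, vol. 24, pp. 263–284, 1971.

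[7] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Phys. Z.*, vol. 30, pp. 467–470, 1929.

[8] L. Alon and M. Goresky, "Morse theory for discrete magnetic operators and nodal count distribution for graphs," arXiv:2212.00830, 2022.

[9] M. Fiedler, "Absolute algebraic connectivity of trees," *Linear Multilinear Algebra*, vol. 26, pp. 85–106, 1990.

[10] F. Göring, C. Helmberg, and M. Wappler, "Embedded in the shadow of the separator," *SIAM J. Optim.*, vol. 19, pp. 472–501, 2008.

[11] E. V. Haynsworth, "Determination of the inertia of a partitioned Hermitian matrix," *Linear Algebra Appl.*, vol. 1, pp. 73–81, 1968.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, pp. 150–163, 2013.

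[14] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Review*, vol. 38, pp. 49–95, 1996.

[15] J. Rubinstein, P. Penfield, and M. A. Horowitz, "Signal delay in RC tree networks," *IEEE Trans. Computer-Aided Design*, vol. 2, pp. 202–211, 1983.
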